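# Sequential Voting Games with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting by sequential elimination is meant for few voters and many candidates. Yet it spends a move on each of the $m-1$ losers, and with $n$ voters its price of anarchy for the Borda score is at least $n-1$. We show that, under strict preferences and complete information, both drawbacks can be removed by deterministic perfect-information games. An elimination sequence made of $b$ blocks of consecutive turns can be replaced by a game that has the same subgame-perfect outcome at every profile and uses $O(n^2b^2\log^2 m)$ bits on every play. At least $b$ moves are necessary. In particular, $O(n^4\log^2(nm))$ bits suffice to reach the proportional veto core in equilibrium, whereas obedient voters who know only their own rankings need $\Omega(m)$ bits. For each fixed $n$, another game uses $O(\log^2 m)$ bits and has price of anarchy at most 10. The bound 10 is independent of $n$ and $m$, but the hidden constant in the communication grows rapidly with $n$.

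## 1 Introduction

When a small group has to pick one option from a very long list, collecting full rankings is impractical. Bouveret et al. [3] proposed voting by sequential elimination for this situation: voters take turns striking out a candidate, and the last candidate standing wins. Pavloff, Cazenave and Lang [22] analysed this protocol as a game with complete information. Its subgame-perfect Nash equilibria (SPNE) elect the candidate whom sincere voters would elect under the reversed sequence. Its price of anarchy, measured by the Borda score, is at least $n-1$ for every sequence.

The protocol thus has two weaknesses. Every loser must be struck out by somebody, which is hopeless when the candidates are the $2^p$ combinations of $p$ binary issues. And the loss of welfare grows with the number of voters. We keep the model of [22]: strict preferences, complete information, public moves made in turn, no lotteries and no money. Within it, we ask two questions.

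1. How much communication is needed to produce the equilibrium outcome of a sequential elimination game?
2. Can a game with little communication have a price of anarchy that does not grow with the number of voters?

For Question 1, the relevant parameter is the number $b$ of blocks in the sequence, a block being a maximal run of turns of one voter. There is a game with exactly the same SPNE outcome in which every play takes $O(n^2b^2\log^2m)$ bits (Theorem 1). Every such game needs $b$ moves and $\log m$ bits (Theorem 2). Voters absent from the sequence can be ignored, so we may take $n\le b$, and the least communication is polynomially equivalent to $b+\log m$.

With one block per voter, we obtain a candidate in Moulin's proportional veto core using a number of bits polynomial in $n$ and $\log m$. This candidate is Pareto optimal and respects the veto power of every coalition. Voters who know only their own rankings need $\Omega(m)$ bits to find such a candidate, even if they follow instructions.

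For Question 2, the answer is yes. For each fixed $n$ there is a game with $O(\log^2m)$ bits whose outcome always has Borda score at least $n(m-1)/10$ (Theorem 3). This is an existence result, and its cost has an additive term $2^{O(n^3)}$.

Both constructions shrink the election before playing it. Voters report a few counts about the profile, and the candidates are replaced by a small weighted sample consistent with all the reports. Nobody needs to determine who lied, because one truthful report makes the sample faithful, and every voter is free to make that report.

Section 2 discusses earlier work. Section 3 answers Question 1 and Section 4 answers Question 2. Section 5 concludes, and two combinatorial lemmas are proved in the appendices.

## 2 Related work

Voting by veto goes back to Mueller [21] and Moulin [19, 20], who introduced the proportional veto core and the solution by reversal. Ianovski and Kondratev [13] compute the core in polynomial time, and Chooi et al. [5] study its query complexity. The communication complexity of voting with non-strategic voters was studied in [6].

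The closest earlier result on communication in equilibrium is due to Segal [23]. He shows that two-stage mechanisms save exponentially on communication for a class of monotonic rules defined by blocking. His solution concept is Nash equilibrium, with no requirement of subgame perfection. Our games have perfect information and a unique SPNE outcome.

Implementation by backward induction is studied in [11]. Welfare guarantees have mainly been sought for voting trees, whose moves are majority votes. Randomized trees achieve a constant fraction of the best Copeland score [9]. The best published deterministic guarantee we know of is a Copeland score of order $\sqrt m$ [14]. Our games are deterministic, but they also use moves by individual voters. In multi-issue domains, strategic issue-by-issue voting is short, but it can elect a candidate whom everybody ranks near the bottom [25].

Several of our tools are borrowed. Protocols that work as soon as one prover is truthful come from refereed games [8]. Kozachinskiy and Podolskii [16] use lists of hypotheses in a related way, and find by binary search an element outside several veto sets. Alternating between splitting groups and applying Carathéodory's theorem is the recombination method of [17]. Lemma 3 is an implementable version of the bounded dominating sets of [1], and its proof uses the multiplicative-weights argument of [10]. Appendix B follows the algebraic theory of tournaments of Maróti [18] and Bulatov [4]. Horan [12] brought this algebraic approach to agenda voting.

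## 3 Equilibria in short elimination games

There are $n\ge2$ voters and a set $C$ of $m\ge2$ candidates. A *profile* $V$ gives each voter $i$ a linear order $\succ_i$ on $C$. Candidate $y$ *weakly dominates* $w$ if $y\succeq_i w$ for all $i$. We write $\log$ for $\log_2$.

A *game* is a finite rooted tree whose leaves are labelled by candidates and whose internal nodes belong to voters. Nodes with only one child are contracted. The outcome of a leaf is its label, and the outcome of an internal node is its owner's favourite among the outcomes of its children. The outcome $G(V)$ of the root is the outcome of every SPNE.

A move with $k$ options takes $\lceil\log k\rceil$ bits. The *cost* of a game is the largest number of bits on any play, in or out of equilibrium. Two games are *equivalent* if they have the same outcome at every profile.

We will often use *substitution*. Take a game whose leaves are labelled by cards, and let each card stand for a candidate or for a whole game over $C$. A profile ranks the cards by their outcomes. However ties between cards with equal outcomes are broken, the composite game elects the outcome of the winning card. This follows by induction on the tree.

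An *elimination sequence* $\pi$ is a list of $m-1$ voters, each of whom removes one remaining candidate. We number its blocks backwards: block $s$ consists of $q_s$ turns of voter $i_s$, and block 1 is played last. In the *reversed run*, for $s=1,\dots,b$, voter $i_s$ removes her $q_s$ worst remaining candidates.

**Reversal theorem** ([20]; [22, Theorem 1]). *The outcome of the elimination game is the survivor of the reversed run.*

The survivor is Pareto optimal, since each loser is removed by a voter who prefers the survivor.

### 3.1 Compressing a sequence

**Theorem 1.** *The elimination game of a sequence with $b$ blocks is equivalent to a game of cost $O(n^2b^2\log^2m)$.*

The proof uses two lemmas, which we will need again in Section 4.

**Lemma 1.** *Fix a profile and a candidate $w$, and call a node safe if its outcome weakly dominates $w$. Suppose that, starting from node $v$, the voters in turn each send one message from a common set. If there is a message such that the node reached is safe whenever at least one voter sends it, then $v$ is safe.*

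*Proof.* Follow optimal moves from $v$. All nodes on this path have the same outcome $y$. At her node, voter $i$ could send the special message and obtain the outcome of a safe node. Hence $y\succeq_i w$ for every $i$. ∎

Now consider $M\ge2$ numbered cards, a set $\Lambda$ of labels, and nonnegative integers $(q_\ell)_{\ell\in\Lambda}$ with sum $M$. Suppose each profile determines a labelling in which exactly $q_\ell$ cards have label $\ell$. A *sample* is a set $X$ of at most $n|\Lambda|$ cards, with positive rational weights $\alpha$ of total $M$. It is *faithful* to $V$ if, for every $\ell$, its cards labelled $\ell$ by $V$ have total weight $q_\ell$.

**Lemma 2.** *Let $w$ map profiles to candidates. Suppose each sample has a game $\Gamma(X,\alpha)$ of cost at most $\gamma$, whose outcome at $V$ weakly dominates $w(V)$ whenever the sample is faithful to $V$. Then some game of cost $\gamma+O(n^2|\Lambda|^2\log^2M)$ has an outcome weakly dominating $w(V)$ at every $V$.*

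*Proof.* The game maintains at most $n|\Lambda|$ disjoint groups $g$ of consecutive cards, with weights $\alpha_g>0$. Initially there is one group, which contains all the cards and has weight 1. Each round has three steps.

1. Every group with more than one card is split into halves, whose sizes differ by at most one. The halves inherit its weight.
2. The voters in turn each announce a *table*, that is, nonnegative integers $t(g,\ell)$ with
$$\sum_\ell t(g,\ell)=|g|\ \text{ for all }g,\qquad \sum_g\alpha_g\,t(g,\ell)=q_\ell\ \text{ for all }\ell .$$
3. Given the tables $t_1,\dots,t_n$, consider the system
$$\sum_g\alpha'_g\,t_i(g,\ell)=q_\ell\quad\text{for all }i\text{ and }\ell,\qquad \alpha'\ge0 .$$
It is solved by $\alpha$ and has $n|\Lambda|$ equations. So it has a basic solution, which is rational and has at most $n|\Lambda|$ nonzero entries. One such solution, chosen by a fixed rule, replaces $\alpha$. Groups of weight zero are dropped.

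A legal table always exists: split the rows of a table from the previous round, or initially the row $(q_\ell)$. The equations also preserve $\sum_g\alpha_g|g|=M$. After $\lceil\log M\rceil$ rounds the groups are single cards. They form a sample, and $\Gamma(X,\alpha)$ is played. A table has at most $2n|\Lambda|^2$ entries, each at most $M$, which gives the cost.

Fix $V$. Call a state faithful if the true label counts of its groups form a table. The initial state is faithful, and halving preserves faithfulness. If any voter announces the true table, the next state is faithful whatever the others announce. Faithful final states are safe for $w(V)$ by hypothesis. By Lemma 1 and backward induction on the rounds, all faithful states are safe. ∎

*Proof of Theorem 1.* The cards are the candidates. Give label $s$ to those removed by block $s$ in the reversed run, and label $b+1$ to the survivor $w(V)$. Put $q_{b+1}=1$.

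Given a sample, let $D$ be the least common denominator of its weights, and take $D\alpha_x$ copies of each $x\in X$. On these $Dm$ copies, play the elimination game in which voter $i_s$ removes $Dq_s$ copies in block $s<b$, and voter $i_b$ removes $Dq_b+D-1$ copies in block $b$. Each block is a single move.

Suppose the sample is faithful. Let copies inherit their labels, except that $D-1$ of the $D$ copies of $w(V)$ are relabelled $b$. Break ties between copies in favour of the higher label. Then block $s$ removes as many copies as there are with label $s$, and voter $i_s$ ranks these below all copies with higher labels. The reversed run therefore removes labels $1,\dots,b$ in order, and the outcome is $w(V)$.

To make this game cheap, let each mover announce a profile on $X$. A move that is optimal for her at that node under the announced profile is then made for her. A move optimal under the true profile remains available at every node, so the outcome is unchanged. The cost is now $O(bn|X|\log m)=O(n^2b^2\log m)$.

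Lemma 2 gives a game of the stated cost whose outcome weakly dominates $w(V)$. Since $w(V)$ is Pareto optimal, the outcome equals $w(V)$. ∎

**Example 1.** Let $m=101$. Voter 1 removes 50 candidates, and then voter 2 removes 50. Suppose $c_1\succ_1\dots\succ_1c_{101}$ and voter 2 has the opposite order. The reversed run gives label 1 to $c_1,\dots,c_{50}$, gives label 2 to $c_{52},\dots,c_{101}$, and elects $c_{51}$. The sample $c_1,c_{51},c_{101}$ with weights $50,1,50$ is faithful. False reports may force a different sample, but one true report per round keeps it faithful.

A nonempty coalition $S$ has veto power $v(S)=\lceil m|S|/n\rceil-1$. It *blocks* $c$ if at least $m-v(S)$ candidates are preferred to $c$ by all its members. The *proportional veto core* is the set of unblocked candidates [19].

**Corollary 1.** *Some game of cost $O(n^4\log^2(nm))$ elects a member of the proportional veto core at every profile.*

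*Proof.* We use Moulin's token argument. Take $n$ cards for each candidate. Give each voter one block of $m$ turns, except for one voter who gets $m-1$. Apply Theorem 1 and substitute.

Suppose $S$ blocks the winner. In the reversed run, $S$ removes at least $m|S|-1$ cards. Neither these cards nor the surviving card bear a candidate whom all of $S$ prefers to the winner. Hence $m|S|\le n\,v(S)$, which contradicts $v(S)<m|S|/n$. ∎

With $p$ binary issues and arbitrary strict preferences over their combinations, this cost is polynomial in $n$ and $p$.

### 3.2 Lower bounds

**Theorem 2.** *Every game equivalent to the elimination game of a sequence with $b$ blocks has a play with at least $b$ moves. Its cost is at least $\max(b,\log m)$.*

*Proof.* Every candidate wins at some profile and so labels a leaf. This gives the bound $\log m$.

Divide $C$ into levels $C_0,\dots,C_b$ of sizes $1,q_1,\dots,q_b$. All voters order each level in the same way, and $c_s$ is the best member of $C_s$. In profile $V$, each voter ranks the levels from $C_0$ (worst) to $C_b$ (best), except that for every $s\ge2$ voter $i_s$ swaps $C_{s-1}$ and $C_s$. In $V'$, the swap is also made for $s=1$. The swaps of any one voter are disjoint, since $i_s\ne i_{s+1}$.

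After block $s$ of the reversed run, the remaining candidates are $C_{s+1}\cup\dots\cup C_b$ and one more. We claim that this extra candidate is $c_{s-1}$ in one profile and $c_s$ in the other. This is clear for $s=1$. Voter $i_{s+1}$ ranks $c_{s-1}$ below $C_{s+1}$, and $C_{s+1}$ below $c_s$ and all later levels. So she replaces $c_{s-1}$ by $c_{s+1}$ in the one profile, and leaves $c_s$ in the other. The claim follows, and the two winners are $c_{b-1}$ and $c_b$.

It remains to show that if a game of height at most $h$ has outcomes $x\neq x'$ at $V$ and $V'$, then both have level at most $h$. For $h=0$ this is vacuous. Let $h\ge1$, let $i$ own the root, and suppose, by symmetry, that $x$ has level at least $h+1$.

By induction, a child yielding $x$ at $V$ also yields $x$ at $V'$. So $i$ prefers $x'$ to $x$ at $V'$, and $x'$ has level at least $h$. By induction again, a child yielding $x'$ at $V'$ also yields $x'$ at $V$. So $i$ prefers $x$ to $x'$ at $V$. But the two profiles disagree only on pairs inside $C_0\cup C_1$, and $x$ has level at least 2. This is a contradiction. ∎

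The next result shows that Corollary 1 depends on voters knowing about one another's preferences.

**Proposition 1.** *If each voter knows only her own ranking, any protocol that finds a member of the proportional veto core with probability at least $2/3$ needs $\Omega(m)$ bits in the worst case.*

*Proof.* Alice simulates $\lfloor n/2\rfloor$ voters and Bob simulates the rest. Both coalitions have veto power at least $u=\lceil m/3\rceil-1$. Fix $U\subset C$ of size $u$. Given $A\subseteq U$, Alice's voters rank $A$ first, then $C\setminus U$, then $U\setminus A$. Bob's voters do the same with $B\subseteq U$.

All candidates in $U\setminus(A\cap B)$ are blocked. If $A\cap B\ne\emptyset$, those outside $U$ are Pareto dominated, so the core lies in $A\cap B$. Checking the output with two more bits therefore decides set disjointness, which needs $\Omega(u)$ bits even with bounded error [15]. ∎

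## 4 Worst-case social welfare

The Borda score of $c$ is $S_B(c,V)=\sum_i|\{c':c\succ_ic'\}|$. The *price of anarchy* of a game is the largest ratio, over all profiles, of the best Borda score to the Borda score of the outcome. It is at least $n-1$ for every elimination game [22, Theorem 2].

**Theorem 3.** *For all $n$ and $m$ there is a game $G$ of cost $2^{O(n)}\log^2m+2^{O(n^3)}$ such that $S_B(G(V),V)\ge n(m-1)/10$ for every profile $V$. Its price of anarchy is at most 10.*

We first build a list of short games, of length bounded in terms of $n$, whose outcomes match or defeat every candidate. We use it to define a target $w(V)$ with a high score. We then apply Lemma 2 to this target.

### 4.1 A dominating list of games

A coalition is *winning* if it has more than $n/2$ members, or exactly $n/2$ members including voter 1. Candidate $x$ *beats* $y$ if the voters who prefer $x$ to $y$ form a winning coalition. This defines a tournament. Write $x\vee y$ for the winner of the pair, with $x\vee x=x$.

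For games $G$ and $G'$, let $G\vee G'$ be the game in which the voters vote in turn on which of the two to play. A winning coalition can force its preferred outcome, so the outcome is $G(V)\vee G'(V)$. The vote costs $n$ bits.

**Lemma 3.** *There are $K=2^{O(n^2)}$ games $D_1,\dots,D_K$, each of cost $n^{O(1)}\log^2m$, such that for every profile $V$ and candidate $z$, some $D_k(V)$ beats or equals $z$.*

*Proof.* Define random games as follows. The game $H_0$ is a uniformly random leaf. With equal probabilities, $H_{t+1}$ is either a copy of $H_t$ or the $\vee$ of two independent copies.

Fix $V$ and $z$. Let $\mu_t$ be the probability that $H_t(V)=z$, and let $d_t$ be the probability that $H_t(V)$ beats or equals $z$. Then $\mu_0=1/m$ and $\mu_{t+1}\ge\mu_t(3/2-d_t)$. By concavity, $\log(3/2-d)\ge\log(3/2)-d\log3$ on $[0,1]$. For $\tau=6\lceil\log m\rceil$, the inequality $\mu_\tau\le1$ gives
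$$\frac1\tau\sum_{t<\tau}d_t\ \ge\ \frac{\log(3/2)-1/6}{\log3}\ >\ \frac14 .$$

Let $E=8n2^n$, and let $M$ be the least multiple of $E$ above $32\ln(m\cdot m!^n)$. Draw $M$ independent games, each distributed as $H_t$ for a uniformly random $t<\tau$. By Hoeffding's inequality, the probability that fewer than $M/8$ outcomes beat or equal $z$ is at most $e^{-M/32}$. A union bound shows that some draw works for all $V$ and $z$. Fix these $M$ games and regard them as cards. Each costs $O(n\log m)$.

Put $\Delta=M/E$. For each vector $(q_1,\dots,q_n)$ of nonnegative multiples of $\Delta$ with sum below $M$, take the following elimination game on the cards. In its reversed run, voters $1,\dots,n$ remove $q_1,\dots,q_n$ cards, and then voter 1 removes all but one of the rest. Compress it by Theorem 1 and substitute. This gives at most $E^n$ games, and they have the stated cost because $\log M=O(n+\log m)$.

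Given $V$ and $z$, the pigeonhole principle gives a winning coalition $S$ and at least $M/(8\cdot2^n)=n\Delta$ cards whose outcomes all members of $S$ weakly prefer to $z$. Choose the $q_i$ in order. For $i\in S$, take the number of remaining cards that she ranks below $z$, rounded up to a multiple of $\Delta$. For $i\notin S$, take zero.

Each voter removes fewer than $\Delta$ of those $n\Delta$ cards, so the cards never run out. Every card left is weakly preferred to $z$ by all of $S$. Hence the outcome of this game beats or equals $z$. ∎

The *amendment map* $\beta$ of a list $d^1,\dots,d^K$ in a tournament is defined as follows. Start a chain with $x$. Go through the list, appending each entry that beats every member of the current chain. Then $\beta(x)$ is the last member of the chain, and it beats or equals $x$. We write $\beta_V$ for the amendment map of $D_1(V),\dots,D_K(V)$.

### 4.2 The target

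Two $n$-tuples of linear orders on a set *agree modulo* a partition if every class is an interval in all $2n$ orders, and each voter orders the classes in the same way in both tuples. The next lemma is proved in Appendix A.

**Lemma 4.** *Consider $n$-tuples of linear orders on $L$ items, and let $p_i(x)\in\{1,\dots,L\}$ be the position of $x$ from the bottom in order $i$. There is a rule that selects from each tuple an item $x$ with*
$$\sum_i\min\big(p_i(x)/L,\ 1/2\big)\ \ge\ 3n/8,$$
*such that two tuples that agree modulo a partition select items of the same class.*

Let $L=100^n$. Take $L$ cards for each candidate, with ties between them broken by a fixed numbering. We divide the cards as in a $k$-d tree. Cut them into 100 equal consecutive slices in voter 1's order. Cut each slice into 100 equal consecutive slices in voter 2's order, and continue up to voter $n$. This leaves $L$ *cells* of $m$ cards each, indexed by $\{1,\dots,100\}^n$.

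The *representative* of a cell is voter 1's favourite card in it. Each voter orders the cell indices by their representatives. Apply Lemma 4 to these orders, and let $z(V)$ be the candidate on the selected representative $x$. The target is
$$w(V)=\beta_V(z(V)).$$

We now bound its score. Among the 100 slices into which voter $i$ cuts a set, at most one contains both a card $\preceq_i x$ and a card $\succ_i x$. Such mixed slices hold at most $L/100$ representatives in total. So her slices lying entirely weakly below $x$ hold at least $p_i(x)-L/100$ representatives, and $m$ times as many cards. Each candidate has $L$ cards, so voter $i$ ranks at least $m(p_i(x)/L-0.01)-1$ candidates below $z(V)$.

A set $S$ of at least $n/2$ voters weakly prefers $w(V)$ to $z(V)$. By Lemma 4, $\sum_{i\in S}p_i(x)/L\ge 3n/8-(n-|S|)/2=|S|/2-n/8$. For $m\ge20$ we obtain
$$S_B(w(V),V)\ \ge\ |S|(0.49m-1)-\frac{nm}8\ \ge\ n(0.12m-0.5)\ \ge\ \frac{n(m-1)}{10}.\tag{1}$$

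### 4.3 Reaching the target

It remains to find a game that hits the target on $n$ competing descriptions of the profile at once. A *relation* on finite tournaments $A_1,\dots,A_k$ is a set $R\subseteq\prod_jA_j$ that projects onto each $A_j$ and is closed under coordinatewise $\vee$. For $j\ne l$, let $R_{jl}$ be the bipartite graph between $A_j$ and $A_l$ with edges $(r_j,r_l)$ for $r\in R$. The next lemma is proved in Appendix B.

**Lemma 5.** *Let $R$ be a relation, and let $d^1,\dots,d^K\in R$. Suppose that every vertex of each $A_j$ is beaten by or equal to an entry of the list $d^1_j,\dots,d^K_j$, and let $\beta_j$ be the amendment map of this list. If $z\in\prod_jA_j$ is such that $z_j$ and $z_l$ are connected in $R_{jl}$ for all $j\ne l$, then $(\beta_j(z_j))_j\in R$.*

*Proof of Theorem 3.* For $m<20$, use a balanced knockout tournament. Its winner beats at least $\lfloor\log m\rfloor$ candidates, so its score is at least $\frac n2\lfloor\log m\rfloor\ge n(m-1)/10$. From now on let $m\ge20$.

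Label each card by its cell and by whether it is the representative. There are $2L$ labels, with prescribed sizes $1$ and $m-1$. A faithful sample contains every representative and gives every cell weight $m$. We construct the games $\Gamma(X,\alpha)$ required by Lemma 2.

*Descriptions.* Call the cards of $X$ and the games $D_1,\dots,D_K$ the *items*. The *description* of a profile consists of its labels on $X$ and the voters' weak orders on the outcomes of the items. A description is *legal* if it comes from a profile to which the sample is faithful. If none is legal, $\Gamma(X,\alpha)$ is an arbitrary leaf.

Otherwise the voters in turn announce legal descriptions. Fix profiles $V^1,\dots,V^n$ that have these descriptions and to which the sample is faithful. Let $A_j$ be the tournament of $V^j$ on the outcomes of the items. Let $R$ be the set of tuples $(H(V^1),\dots,H(V^n))$, where $H$ ranges over games built from the items by binary choices of voters. A majority vote is built from such choices, so $R$ is a relation. We claim that
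$$(w(V^1),\dots,w(V^n))\in R.\tag{2}$$
By Lemmas 3 and 5, it suffices to show that $z(V^j)$ and $z(V^l)$ are connected in $R_{jl}$ for all $j\neq l$.

*The two profiles agree modulo components.* A card of $X$ bearing candidate $y$ gives the edge $(y,y)$. Partition $X$ according to the component of $R_{jl}$ that contains this edge.

Let $(a,a')$ be an edge in a different component from $(y,y)$. If voter $i$ preferred $a$ to $y$ at $V^j$ and $y$ to $a'$ at $V^l$, her choice between the two games would give the edge $(a,y)$. This would join the two components. The opposite disagreement is excluded in the same way. Following paths, we see that an entire component lies on one side of $y$ for voter $i$, and on the same side in both profiles. Thus the two tuples of orders on $X$ agree modulo our partition.

*Corresponding representatives lie in the same class.* We claim that each class contributes the same weight to each slice in both profiles. Argue by induction on the stage $i$ of the cutting. Within the set being cut, the classes have the same weights in both profiles and are consecutive in the same order of voter $i$. The slices are also consecutive in her order, and have prescribed weights. These data determine the weight of every intersection of a class with a slice.

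In particular, each cell meets the same classes in both profiles. Its representative belongs to $X$, so it lies in voter 1's favourite among these classes. Now group the cell indices by the class of their representatives. The two inputs to Lemma 4 agree modulo this partition, so the two selected cards lie in the same class. This gives the required connection and proves (2).

*The final game.* After the announcements, play a game $H$ that realizes (2). There are $2^{O(n^2)}$ items, so $|R|=2^{O(n^3)}$. The set of tuples realized with at most $h$ levels of choices grows strictly with $h$ until it equals $R$. Hence $H$ needs at most $|R|$ levels above the items. The announcements cost $2^{O(n^2)}$ bits.

Suppose the sample is faithful to the true profile $V$, and some voter $j$ announces its description. The description determines which items have outcome $H(V)$ and which have outcome $w(V)$. So $H(V^j)=w(V^j)$ implies $H(V)=w(V)$. By Lemma 1, the outcome of $\Gamma(X,\alpha)$ weakly dominates $w(V)$.

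Lemma 2 now gives a game of the stated cost whose outcome always weakly dominates $w(V)$. The score bound follows from (1). No candidate scores more than $n(m-1)$, so the price of anarchy is at most 10. ∎

*Remark.* For large $n$, no game can have both the guarantee of Corollary 1 and that of Theorem 3 for all $m$. Let $m=n+1$, and let each voter $i$ rank her own candidate $y_i$ last and a common candidate $x$ next to last. The core is $\{x\}$, and $x$ has score $n$, while $y_1$ can have score $n(n-1)$.

## 5 Conclusion

For voters with strict preferences and complete information, we have shown the following.

1. The communication needed to reproduce an elimination game is polynomially equivalent to $b+\log m$.
2. The proportional veto core can be reached in equilibrium with communication polynomial in $n$ and $\log m$. With private information it needs $\Omega(m)$ bits.
3. A deterministic sequential game can have price of anarchy at most 10, using $O(\log^2m)$ bits for each fixed $n$.

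The game of Theorem 3 is far too large to play, and the constant 10 is unlikely to be optimal. We leave open the best constant, and whether a constant can be achieved at a cost polynomial in both $n$ and $\log m$.

## Appendix A. Proof of Lemma 4

Put $\varphi(p)=\min(p/L,1/2)$ and $\sigma(x)=\sum_i\varphi(p_i(x))$. The average of $\sigma$ over all items is at least $n\int_0^1\min(t,1/2)\,dt=3n/8$.

A *clone set* is a nonempty set that is an interval in every order. The rule starts from the set of all items. It repeatedly replaces the current clone set $Y$ by a smaller one whose average of $\sigma$ is no lower, until one item remains. A *cut* of $Y$ is a partition of $Y$ into two clone sets.

**Case 1: $Y$ has no cut.** Its maximal proper clone subsets partition it. Indeed, if two of them overlapped, their union would be a clone set and hence all of $Y$. Either of them, with its complement, would then be a cut. Move to the part with the highest average, breaking ties by a fixed order on sets of items.

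**Case 2: $Y$ has a cut.** Number its items $1,\dots,|Y|$ from the bottom of voter 1's order, so that cuts are positions in this list. Every cut separates the first item from the last. Hence the set $S$ of voters who order the two sides as voter 1 does is the same for all cuts. Let $o_i$ be the number of items below $Y$ for voter $i$, and put
$$\psi(t)=\sum_{i\in S}\varphi(o_i+t)+\sum_{i\notin S}\varphi(o_i+|Y|+1-t).$$
If $a<a'$ are cuts or ends of $Y$, the items numbered in $(a,a']$ form a clone set. The sum of $\sigma$ over this set is $\sum_{a<t\le a'}\psi(t)$.

Let $\bar\psi$ be the average of $\psi$, and let $F(t)=\sum_{u\le t}(\psi(u)-\bar\psi)$. Since $\psi$ is concave, it is at least $\bar\psi$ exactly on a nonempty interval. So $F$ starts at 0, falls, rises, and falls back to 0, where the falling phases may be empty and the rise may be flat. There is therefore $t^*\in\{1,\dots,|Y|\}$ with $F\le0$ before $t^*$ and $F\ge0$ from $t^*$ on. Take the least such $t^*$. It depends only on $S$, $|Y|$ and the $o_i$.

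Move to the piece $(a,a']$ between consecutive cuts or ends that contains $t^*$. Its average is at least $\bar\psi$, since $F(a')-F(a)\ge0$.

**Invariance.** Let two inputs agree modulo a partition. Suppose both runs are at the same set $Y$, which is a union of at least two classes. We show that they move to the same union of classes, or both move inside the same class. A union of classes that is a clone set for one input is also one for the other. It occupies the same positions in both, and so has the same sum of $\sigma$.

If neither input has a cut, each class lies in a maximal proper clone subset. These subsets are thus unions of classes and are common to both inputs. Both runs choose the same one.

Suppose one input has a cut. If a cut splits a class, then both ends of that class are cuts or ends of $Y$, because the class is an interval straddling the cut in every order. So some cut splits no class. Such cuts are common to both inputs, and hence so are $S$ and $t^*$.

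Let $Z$ be the piece containing position $t^*$ when $Y$ is divided along all cuts that split no class. If $Z$ is a single class, both runs move inside it. Otherwise, by the preceding observation, no cut of either input falls strictly inside $Z$, and both runs move to $Z$. ∎

## Appendix B. Proof of Lemma 5

For vertices or tuples, write $r\to r'$ if $r\vee r'=r'$. Note that $r\to r\vee r'$ always holds. Strong connectivity refers to these arcs, and a homomorphism is a map that commutes with $\vee$.

A *module* of a tournament is a nonempty set such that each outside vertex beats all of it or none of it. A tournament is *prime* if its only modules are the singletons and the whole set. We use two known facts.

**Modular decomposition** [7]. In a strongly connected tournament with more than one vertex, the maximal proper modules form a partition. The quotient is a prime, strongly connected tournament with at least three vertices.

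**Absorption theorem** [2, Theorem 2.3], in the case we need. Let $A$ and $B$ be finite sets, each with an idempotent commutative operation $\vee$. Let $R\subseteq B\times A$ be closed under $\vee$ and project onto both factors, and suppose it is connected as a bipartite graph. Then either $R=B\times A$, or one factor has a nonempty proper *absorbing* subset. This is a $\vee$-closed set $Z$ for which some $\vee$-term takes its value in $Z$ whenever at most one of its arguments lies outside $Z$.

A strongly connected relation has no such subset. If $x\in Z$ and $x\to y$, set one variable occurring in the term to $y$ and the others to $x$. The value is $y$, so $y\in Z$.

Call a relation *aligned* if there are a prime strongly connected tournament $Q$ with at least three vertices and surjective homomorphisms $h_j:A_j\to Q$ such that, for each tuple $r$, the vertex $h_j(r_j)$ does not depend on $j$. We say that $r$ *lies over* this vertex. If the vertex under $r'$ beats the vertex under $r$, then $r\to r'$. So an aligned relation is strongly connected.

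**Lemma 6.** *Let $R$ be a relation on strongly connected tournaments. Its coordinates can be divided into groups so that $R$ is the product of its projections on the groups, and each projection is either aligned or a single one-vertex tournament. In particular, $R$ is strongly connected.*

*Proof.* We use induction on the number $k$ of coordinates. The case $k=1$ is modular decomposition. Let $B$ be the projection on the first $k-1$ coordinates, and regard $R$ as a bipartite graph between $B$ and $A_k$. If it is connected, the absorption theorem gives $R=B\times A_k$, and $k$ forms a new group.

Otherwise the components divide $A_k$ into at least two classes. Joining with an edge maps paths to paths. So if $a,a'$ are in one class, then so are $a\vee c$ and $a'\vee c$ for every $c$. It follows that the classes are modules, and each lies in a maximal proper module. Let $Q$ be the prime quotient of $A_k$. The image of $r_k$ in $Q$ is then determined by the other coordinates, through a surjective homomorphism $h:B\to Q$.

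*The map $h$ depends on only one group.* By iteration, it suffices to treat a product $B_1\times B_2$ of strongly connected relations. Write $h_y(x)=h(x,y)$. If all the maps $h_y$ are constant, then $h$ depends only on $y$. Suppose $h_{y'}$ is not constant, and let $y\to y'$. For every arc $x\to x'$,
$$h_{y'}(x')=h_{y'}(x)\vee h_y(x').$$
On an arc along which $h_{y'}$ changes value, this forces $h_y(x')=h_{y'}(x')$. The same identity shows that agreement of $h_y$ and $h_{y'}$ at $x$ implies agreement at $x'$. So $h_y=h_{y'}$. Going backwards along the arcs of $B_2$, all the maps $h_y$ coincide, and $h$ depends only on $x$.

*Coordinate $k$ aligns with that group.* Since $h$ is not constant, the group is aligned, say over $Q'$. Let $\Phi$ be the set of its tuples over one vertex of $Q'$. Every other tuple has arcs to all of $\Phi$ or from all of $\Phi$, so $h(\Phi)$ is a module of $Q$. Some tuple has arcs from all of $\Phi$, and no vertex of $Q$ beats all the others, so $h(\Phi)\ne Q$. Hence $h(\Phi)$ is a singleton. Thus $h$ induces a surjective homomorphism $Q'\to Q$, whose fibres are proper modules. It is an isomorphism because $Q'$ is prime. Add $k$ to this group.

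*The product structure persists.* Write tuples of $R$ as $(u,e)$, where $e$ is the part in the enlarged group. Let $(u,e)\in R$ and $u\to u'$. Since $B$ is a product, there is $(u',e')\in R$ such that $e'$ lies over a vertex beaten by the vertex under $e$. The join of these two tuples is $(u',e)$. By strong connectivity, $e$ occurs with every $u$. ∎

*Proof of Lemma 5.* The amendment map is a $\vee$-term in its starting point and its list [24]. To see this, note that the procedure has the same result on $(x_0,x_1,\dots,x_K)$ as on the shorter sequence $(x_0\vee x_1,\dots,x_0\vee x_K)$, where the first entry starts the chain in each case. Writing $\beta$ for the coordinatewise map, we thus have $\beta(r)\in R$ for all $r\in R$.

Let $T_j$ be the top cycle of $A_j$, that is, the strong component whose members beat all other vertices. By hypothesis some entry of the $j$th list lies in $T_j$. The chain therefore enters $T_j$ and stays there, so $\beta_j$ takes its values in $T_j$.

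We argue by induction on $\sum_j|A_j|$. For a set $J$ of coordinates, let $R_J$ be the projection of $R$, and let $R_J^+=R_J\cap\prod_{j\in J}T_j$. This set is nonempty, and it is closed under joining with any tuple of $R_J$. So it is a relation on the $T_j$, and it is strongly connected by Lemma 6.

Write $R^+$ when $J$ contains all coordinates. The projection of $R^+$ on $J$ is a nonempty subset of $R_J^+$ closed under outgoing arcs, so it equals $R_J^+$. By Lemma 6, $R^+$ is then the product of the $R_J^+$ over its groups. It therefore suffices to prove the lemma for each group separately. A group with one coordinate is trivial, so we may assume that $R^+$ is aligned over some $Q$.

Extend each $h_j$ by sending $A_j\setminus T_j$ to a new vertex $\bot$, which is beaten by all of $Q$. Every tuple of $R$ still lies over a single vertex. Otherwise some $r\in R$ has $h_j(r_j)=p\in Q$ and $h_l(r_l)=\bot$. Joining it with a tuple of $R^+$ over a vertex beaten by $p$ gives a tuple of $R^+$ that violates alignment.

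The connectivity hypothesis now shows that $z$ also lies over a single vertex $p\in Q\cup\{\bot\}$. Put $W_j=h_j^{-1}(p)$, which is a proper module of $A_j$. There are two cases.

Suppose some list entry lies over a vertex that beats $p$. A chain started in $W_j$ stays in $W_j$ until the first such entry, and that entry is appended. No member of $W_j$ is appended afterwards, and the later decisions do not depend on which members of $W_j$ are in the chain. So $\beta_j$ is constant on $W_j$. For any $r\in R$ over $p$, we get $\beta(z)=\beta(r)\in R$.

Otherwise, list entries over other vertices lose to all of $W_j$ and are never appended. Each member of $W_j$ must then be beaten by or equal to an entry over $p$. The tuples of $R$ over $p$ form a relation on the $W_j$, and this relation contains the paths connecting the $z_j$. The induction hypothesis, applied to it and to the entries over $p$, gives $\beta(z)\in R$. ∎
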